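# Consistent Separable Likelihoods in Fusion Networks and Their Best Possible Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable likelihoods allow a sensor network to estimate the latent parameters of a state space model from single sensor filters. They have been compared by their Kullback–Leibler divergence from the exact likelihood, which favours the quad-term likelihood of Üney, Mulgrew and Clark. We ask which separable likelihoods are maximised in expectation at the true parameter, and how accurate these can be. For finite measurement alphabets, they are exactly those whose logarithm is a sum of proper scoring rules, one per sensor. The quad-term likelihood is not among them. In both finite and linear Gaussian models, the least divergence compatible with consistency equals the synergy of the sensor histories. For identical sensors, the known upper bound on the quad-term divergence is therefore the exact lower bound for consistent likelihoods. In the linear Gaussian case, we give one consistent likelihood that is optimal in all models simultaneously. Finally, we exhibit a calibration problem in which the quad-term estimate of a 60° orientation settles near 72.9°.

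## I. Introduction

Networks of sensors often have to learn their locations, orientations and noise levels from the objects they track. The exact likelihood of these parameters requires joint filtering of all measurements. This is costly, and it may be unavailable when the nodes exchange only the outputs of their own filters.

Üney, Mulgrew and Clark proposed two surrogates built from such outputs: the dual-term likelihood [2] and the quad-term likelihood [1]. The quad-term update is the geometric mean of two local predictions, divided by a scale factor. In [1], its Kullback–Leibler divergence (KLD) from the exact update is bounded by an average of two conditional mutual informations, and is found to be smaller than that of the dual-term update for equivalent sensors.

This KLD is evaluated at the parameter that generated the data, so it does not say where a surrogate has its maximum. In this work, we determine which surrogates have their expected maximum at the true parameter, and what this requirement costs in KLD.

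Sums of proper scoring rules are known to meet the requirement. This is the basis of composite likelihoods and composite scores [3], [4]. Our first result is the converse: for finite alphabets, no other continuous way of combining local predictions does. Additivity is forced in a similar way for scores that elicit several quantiles of one distribution [5]. Pooling rules have been characterised by other axioms [6], and linear pools are known to lose calibration [7], but those results do not concern estimation of the model behind the predictions.

Our second result identifies the least KLD of a consistent surrogate with the synergy of Bertschinger et al. [8] and Griffith and Koch [9]. Synergy has been interpreted through broadcast channels [10], and other synergy measures have been defined from geometric pools [11], [12]. The closest idea we know of is robust aggregation [13], where the dependence between sources is *assumed* to be chosen by an adversary. Here the dependence is fixed, and consistency alone forces a surrogate to perform as if it were the least favourable one. The Gaussian value of the synergy was recently found in [14], [15]. We do not claim that formula. Our contribution is that it is the exact limit for consistent likelihoods.

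Section II defines the problem. Section III characterises consistent likelihoods, and Section IV finds their best accuracy. Section V treats linear Gaussian state space (LGSS) models. Section VI gives the calibration example, and Section VII concludes. The longer proofs are in the Appendix.

## II. Problem Definition

### A. Probabilistic model

Sensors $i=1,\dots,N$, with $N\ge2$, observe a Markov chain $X_k$. Given the state trajectory, the measurements $Z_k^i\in\mathfrak Z^i$ are independent with densities $g_i(\cdot|X_k)$. We write $Z_k=(Z_k^1,\dots,Z_k^N)\in\mathfrak Z$ and let $\theta$ stand for the whole model. Data association is taken as known.

The measurement spaces are fixed, and we consider two classes of models.

- In a *finite model*, each $\mathfrak Z^i$ is finite with at least two symbols, the state space is any finite set, and $g_i>0$.
- In an *LGSS model*, $\mathfrak Z=\mathbb R^d$, the state has any finite dimension, and the measurement noise covariances are positive definite.

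**Lemma 2.1.** Every strictly positive distribution on a finite $\mathfrak Z^t$ is the law of $Z_{1:t}$ in a finite model. Every non-degenerate Gaussian distribution on $(\mathbb R^d)^t$ is the law of $Z_{1:t}$ in an LGSS model.

**Proof.** Let the state be a word in $\mathfrak Z^t$ that is shifted cyclically at each step. Sensor $i$ reads its own coordinate of the leading entry through weak noise. In the Gaussian case, use noise covariance $\varepsilon I$ and subtract $\varepsilon I$ from the given covariance to obtain the initial law. In the finite case, use positive channels close to the identity and apply the inverse of the product channel to the given law. The result sums to one and is positive when the noise is weak enough. ∎

The *local prediction* of sensor $i$ is its predictive density for the current measurements of all sensors:

$$p^i_{k,\theta}(z)=p(Z_k=z\mid Z^i_{1:k-1},\theta).\tag{1}$$

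When $k$ is fixed, we denote the histories by $Y^i=Z^i_{1:k-1}$ and put $Y=(Y^1,\dots,Y^N)$. For finite $\mathfrak Z$, let $\Delta$ be the set of strictly positive distributions on $\mathfrak Z$, $p_\circ$ the uniform one, and $T$ the space of functions on $\mathfrak Z$ that sum to zero. We write $\langle f,h\rangle=\sum_z f(z)h(z)$.

### B. Statement of the problem

A *rule* $F$ maps $N$ local predictions to a positive function on $\mathfrak Z$. It defines the separable likelihood

$$\tilde l_t(\theta)=\prod_{k=1}^t F(p^1_{k,\theta},\dots,p^N_{k,\theta})(Z_k).\tag{2}$$

Put $S=\log F$. For finite models, we assume that $S$ is continuous on $\Delta^N$. For LGSS models, the arguments are Gaussians $\mathcal N(\mu_i,\Sigma_i)$. There we assume only that, for fixed covariances, $S$ is measurable and polynomially bounded in $(\mu_1,\dots,\mu_N,z)$.

A rule is *normalised* if its output always has total mass one, and *subnormalised* if the mass is at most one. It is *unanimous* if $F(p,\dots,p)=p$.

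For $N=2$, the dual-term and quad-term updates are

$$u(p_1,p_2)(z)=p_2(z^1)\,p_1(z^2),\qquad q(p_1,p_2)=\frac{\sqrt{p_1p_2}}{\kappa},\quad \kappa=\int\sqrt{p_1p_2},\tag{3}$$

where $u$ uses marginals. The four factors in [1] combine into $\sqrt{p_1p_2}$ by the chain rule. We use $\kappa$ as defined in [1, Sec. IV]. The block-diagonal expression in [1, Sec. VI] is a different quantity, which we do not analyse.

The accuracy of a rule in a given model is

$$D_k(F)=E\log\frac{p(Z_k\mid Y)}{F(p^1_k,\dots,p^N_k)(Z_k)},\tag{4}$$

with all terms evaluated at the true parameter. It is non-negative for subnormalised rules. Proposition 4.1 of [1] and its proof give

$$D_k(q)=B_k+E\log\kappa\le B_k,\qquad B_k=\tfrac12I(Z_k;Y^1|Y^2)+\tfrac12I(Z_k;Y^2|Y^1).\tag{5}$$

**Definition 2.2.** A rule is *consistent* on a class of models if, for all $t$ and all $\theta_0,\theta$ in the class,

$$E_{\theta_0}\log\tilde l_t(\theta)\le E_{\theta_0}\log\tilde l_t(\theta_0).\tag{6}$$

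This is Fisher consistency, without a requirement that the maximum be unique. It is unrelated to the covariance consistency of the fusion literature. Suppose that (6) fails, and multiply the likelihoods of $M$ independent objects. By the strong law of large numbers, the wrong value $\theta$ is almost surely preferred to $\theta_0$ by a factor that grows exponentially in $M$.

Our problem is to find the consistent rules, and to minimise (4) over the subnormalised ones.

## III. Consistent Separable Likelihoods

This section concerns the class of finite models.

### A. Additive structure

A map $s:\Delta\to\mathbb R^{\mathfrak Z}$ is a *proper score* if $\langle p,s(p')\rangle\le\langle p,s(p)\rangle$ for all $p,p'\in\Delta$. Examples are the logarithms of $p$, of its marginals and of its conditionals.

**Theorem 3.1.** A rule is consistent if and only if there are continuous proper scores $s_1,\dots,s_N$ such that

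$$\log F(p_1,\dots,p_N)=\sum_{i=1}^N s_i(p_i).\tag{7}$$

The proof is in Appendix A. Its main difficulty is that the local predictions cannot be perturbed one at a time, because they all come from one model.

**Corollary 3.2.** Let $F$ be consistent and unchanged by permutations of its arguments. If $F$ is unanimous, then $F=(p_1\cdots p_N)^{1/N}$. If $F$ is normalised, then it does not depend on its arguments.

**Proof.** Averaging (7) over permutations gives $F=\prod_iF_i^{1/N}$, where $F_i=F(p_i,\dots,p_i)$. This proves the first claim. If $F$ is normalised, both sides of $\prod_iF_i^{1/N}\le\frac1N\sum_iF_i$ have mass one. Equality therefore holds, and $F_1=\dots=F_N$ for all arguments. ∎

Thus the quad-term rule is inconsistent, as are arithmetic averaging and every normalised power mean with equal weights. The *unscaled* quad-term $\sqrt{p_1p_2}$ is the only consistent unanimous rule that ignores the order of its two arguments.

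### B. Normalised rules

Normalisation can be kept if the sensors are given different tasks. Call a decomposition $T=U_1\oplus\dots\oplus U_N$ a *splitting* if

$$\sum_z\prod_{i\in I}f_i(z)=0\quad\text{for all non-empty } I\subseteq\{1,\dots,N\}\text{ and all } f_i\in U_i.\tag{8}$$

For $N=2$, a splitting is any subspace of $T$ together with its orthogonal complement.

**Theorem 3.3.** The consistent, normalised and unanimous rules are exactly

$$F=p_\circ\prod_{i=1}^N\big(1+f_i(p_i)\big),\qquad f_i(p)=\underset{f\in U_i,\ f>-1}{\arg\max}\ \langle p,\log(1+f)\rangle,\tag{9}$$

where $(U_1,\dots,U_N)$ is a splitting.

The proof is in Appendix B. For $N=2$, the identity $F(p,p)=p$ is an instance of the entropy splitting of [16].

Now let two sensors have the same alphabet, and put $(\sigma f)(z^1,z^2)=f(z^2,z^1)$. A rule is *symmetric* if $F(\sigma p_2,\sigma p_1)=\sigma F(p_1,p_2)$, that is, if the numbering of the sensors is immaterial. Both rules in (3) are symmetric.

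**Corollary 3.4.** No rule is consistent, normalised, unanimous and symmetric. Any three of these properties can be met:

| Rule | Only property that fails |
|---|---|
| quad-term $q$ | consistent |
| unscaled quad-term $\sqrt{p_1p_2}$ | normalised |
| dual-term $u$ | unanimous |
| $p_1(z^1)\,p_2(z^2\mid z^1)$ | symmetric |

**Proof.** The table follows from Theorem 3.1, Corollary 3.2 and inspection. A rule with all four properties has the form (9), and the values of $f_i$ span $U_i$. Symmetry with $p_2=p_\circ$ gives $f_2(\sigma p)=\sigma f_1(p)$. Hence $\sigma$ exchanges $U_1$ and $U_2$, so its trace on $T$ is zero.

With $m$ symbols, however, $\sigma$ fixes $m$ points of $\mathfrak Z$. Its trace on $\mathbb R^{\mathfrak Z}$ is $m$, and its trace on $T$ is $m-1>0$. ∎

## IV. Approximation Quality

Fix a model and a time $k$. Let $\mathcal Q$ be the set of joint laws of $(Y,Z_k)$ under which every pair $(Y^i,Z_k)$ has its true law. The *synergy* [8], [9] of the histories is

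$$\mathrm{Syn}_k=\sup_{Q\in\mathcal Q}H_Q(Z_k|Y)-H(Z_k|Y),\tag{10}$$

where $H$ is the entropy, or the differential entropy in LGSS models.

**Theorem 4.1.** In every finite model and at every time $k$,

$$\min\{D_k(F):F\text{ consistent and subnormalised}\}=\mathrm{Syn}_k.$$

The proof is in Appendix C. The minimising rule depends on the model and on $k$, but it is consistent on the whole class.

**Corollary 4.2.** If $g_1=\dots=g_N$, the minimum is $I(Z_k;Y^2,\dots,Y^N|Y^1)$. For $N=2$, this is $B_k$, and the unscaled quad-term attains it.

**Proof.** Every $Q\in\mathcal Q$ has $H_Q(Z_k|Y)\le H(Z_k|Y^1)$. Conditioning on the state trajectory shows that the pairs $(Y^i,Z_k)$ have a common law. So the coupling $Y^1=\dots=Y^N$ lies in $\mathcal Q$, and it gives equality. For $N=2$, the two terms of $B_k$ are equal, and (5) gives $D_k(\sqrt{p_1p_2})=B_k$. ∎

For identical sensors, therefore, no consistent subnormalised rule has a smaller KLD than the rule $F=p_1$, which discards all histories but one. For two such sensors and any such rule $F$,

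$$D_k(q)\le B_k\le D_k(F).$$

The first inequality is strict unless the two local predictions coincide almost surely. No part of the gain $-E\log\kappa$ in (5) is available to a consistent rule.

## V. An Optimal Separable Likelihood for Linear Gaussian State Space Models

Theorem 3.1 does not apply to rules that are tested only on LGSS models. In these models the predictive covariances do not depend on the data, and a rule can use them to share out the work between sensors.

Given $p_i=\mathcal N(\mu_i,\Sigma_i)$, let $\Sigma_*$ maximise $\log\det\Sigma$ subject to $0\prec\Sigma\preceq\Sigma_i$ for all $i$. This concave maximisation problem is strictly feasible, so it has Lagrange multipliers $J_i$ with

$$J_i\succeq0,\qquad\sum_iJ_i=\Sigma_*^{-1},\qquad\operatorname{tr}J_i(\Sigma_i-\Sigma_*)=0.\tag{11}$$

Fix one choice of multipliers for each $(\Sigma_1,\dots,\Sigma_N)$, and define

$$F_*(p_1,\dots,p_N)(z)=\det(2\pi\Sigma_*)^{-1/2}\exp\Big\{-\frac12\sum_i(z-\mu_i)^{\mathsf T}J_i(z-\mu_i)\Big\}.\tag{12}$$

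**Theorem 5.1.** The rule $F_*$ is subnormalised, unanimous and consistent on LGSS models. Let $F$ be any subnormalised rule that is consistent on LGSS models. In every LGSS model and at every time $k$,

$$D_k(F)\ \ge\ D_k(F_*)=\frac12\log\frac{\det\Sigma_*}{\det\operatorname{Cov}(Z_k|Y)}=\mathrm{Syn}_k.\tag{13}$$

The proof is in Appendix D. The competing rule need not be linear in the means or have a Gaussian output.

For a pair of sensors, (12) is explicit. Choose a matrix $W$, with rows $w_l^{\mathsf T}$, such that $W\Sigma_1W^{\mathsf T}=I$ and $W\Sigma_2W^{\mathsf T}=\operatorname{diag}(\lambda_l)$. Then (11) holds with

$$W\Sigma_*W^{\mathsf T}=\operatorname{diag}(\min\{1,\lambda_l\}),\qquad J_1=\sum_{\lambda_l\ge1}w_lw_l^{\mathsf T},\qquad J_2=\sum_{\lambda_l<1}\frac{w_lw_l^{\mathsf T}}{\lambda_l}.$$

Each coordinate of $Wz$ is predicted by the sensor that has the smaller variance for it. With this choice $F_*$ is normalised, and

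$$D_k(F_*)=B_k-\frac14\sum_{l=1}^d|\log\lambda_l|.\tag{14}$$

The right-hand side is the Gaussian synergy formula of [14]; see also [15]. As a way of fusing two estimates, the construction is the known largest ellipsoid rule [17], a close relative of ellipsoidal intersection [18]. Theorem 5.1 shows that, applied to the predictions (1), it is a most accurate consistent likelihood. In particular, it is at least as accurate as the dual-term likelihood, with no assumption that the sensors are equivalent.

## VI. Example: Orientation Calibration in an LGSS Model

The experiment in [1] estimates sensor locations. These enter as additive offsets, so changing them leaves the covariance of $q$ fixed and shifts its mean deterministically. The residual of $q$ has mean zero at the true parameter. Hence (6) holds within that family, and the experiment could not have shown an inconsistency.

Orientations behave differently. Let $X_k\in\mathbb R^2$ be the stationary process

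$$X_k=aX_{k-1}+\sqrt\epsilon\,\xi_k,\qquad a=\sqrt{1-\epsilon},$$

where the $\xi_k$ are independent $\mathcal N(0,I)$ vectors. Sensor 1 measures $X_k$, and sensor 2 measures $R_\theta X_k$, where $R_\theta$ is a rotation. Each has noise covariance $\operatorname{diag}(r,1/r)$ in its own frame, so for small $r$ it is accurate along one axis and poor along the other. The true angle is $60^\circ$, and we maximise over $[30^\circ,150^\circ]$.

Let $x_*\approx1.836$ be the positive root of $2x^4-3x^3+x-6$, and put $\theta_*=2\operatorname{arccot}\sqrt{x_*}\approx72.9^\circ$.

**Proposition 6.1.** Fix $\delta>0$. Take $\epsilon>0$ sufficiently small, and then $r>0$ sufficiently small. Almost surely, every limit point of the quad-term estimate as $t\to\infty$ lies within $\delta$ of $\theta_*$. The unscaled quad-term estimate converges almost surely to $60^\circ$ for all $\epsilon\in(0,1)$ and $r>0$.

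The proof is in Appendix E. The inconsistency thus occurs in a stationary, observable model with one calibration parameter, and it is caused by the scale factor alone.

## VII. Conclusions

We have characterised the consistent separable likelihoods for finite alphabets, and found their least KLD for both finite and linear Gaussian models. The quad-term likelihood becomes consistent, and cheaper to evaluate, when its scale factor is dropped. In LGSS models, (12) is an optimal consistent choice. Since (6) is preserved under products of likelihoods, either can serve as the edge potential in the pairwise Markov random field of [1].

The lower bounds concern rules that are consistent on a whole class of models. On a narrow parametric family, other rules may be consistent. Optimality here refers to the KLD, and we have not addressed estimator variance or errors in data association.

## Appendix

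### A. Proof of Theorem 3.1

If (7) holds, conditioning on the history of sensor $i$ gives

$$E_{\theta_0}s_i(p^i_{k,\theta})(Z_k)=E_{\theta_0}\langle p^i_{k,\theta_0},s_i(p^i_{k,\theta})\rangle.$$

This is largest at $\theta=\theta_0$, which proves (6). Conversely, let $F$ be consistent.

*Step 1: a one-step inequality.* Let $P$ and $P'$ be laws of $(L_1,\dots,L_N,Z)$, where the labels $L_i$ take finitely many values and $Z\in\mathfrak Z$. Suppose that the labels have the same joint law under both, and that all conditional laws $P(\cdot|L_i)$ and $P'(\cdot|L_i)$ of $Z$ lie in $\Delta$. We claim that

$$E_PS\big(P'(\cdot|L_1),\dots,P'(\cdot|L_N)\big)(Z)\le E_PS\big(P(\cdot|L_1),\dots,P(\cdot|L_N)\big)(Z).\tag{15}$$

For large $n$, choose a map from $(\mathfrak Z^i)^n$ onto the support of $L_i$. Draw $Z^i_{1:n}$ uniformly from the preimage of $L_i$, using independent randomness, and put $Z_{n+1}=Z$. Mix each of the two resulting laws with weight $\varepsilon$ of the uniform law on $\mathfrak Z^{n+1}$.

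Lemma 2.1 gives two models that agree on the first $n$ steps, so only the last step contributes to the difference in (6). Each word of each sensor has positive probability at $\varepsilon=0$. The last predictions therefore converge in $\Delta$ as $\varepsilon\to0$, and (15) follows by continuity.

*Step 2: balanced changes at one sensor.* A *test* $a$ consists of $p_a,p'_a\in\Delta$ and, for each $z$, a tuple $y_{az}=(y^2_{az},\dots,y^N_{az})\in\Delta^{N-1}$. Put

$$v_a=p_a-p_a',\qquad e_a=\sum_zp_a(z)\big[S(p_a,y_{az})(z)-S(p'_a,y_{az})(z)\big].$$

We claim that, for finitely many tests and weights $w_a>0$,

$$\sum_aw_av_a=0\quad\Longrightarrow\quad\sum_aw_ae_a\ge0.\tag{16}$$

Assume $\sum_a w_a=1$. Build $P$ and $P'$ from two kinds of outcome.

1. For each $(a,z)$, with probability $\gamma_{az}=\varepsilon w_ap_a(z)$, set $L_1=a$ and $L_j=(a,z)$ for all $j\ge2$. Let $Z=z$ under $P$, and $Z\sim p'_a$ under $P'$.
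2. For each $j\ge2$ and each $(a,z)$, with probability $\beta$, set $L_j=(a,z)$ and set all other labels to a new symbol $*$. Here $\beta$ is an equal share of the remaining mass $1-\varepsilon$. The laws of $Z$ under $P$ and $P'$ are, respectively,

$$y^j_{az}+\frac{\gamma_{az}}\beta(y^j_{az}-\delta_z),\qquad y^j_{az}+\frac{\gamma_{az}}\beta(y^j_{az}-p'_a).$$

These lie in $\Delta$ for small $\varepsilon$. Given $L_j=(a,z)$, the law of $Z$ is $y^j_{az}$ under both $P$ and $P'$. Given $L_1=a$, it is $p_a$ under $P$ and $p'_a$ under $P'$.

For fixed $j$, the outcomes of the second kind contribute measures to the law of $Z$ that differ between $P$ and $P'$ by

$$\sum_{a,z}\gamma_{az}(p'_a-\delta_z)=-\varepsilon\sum_aw_av_a=0.$$

Each event $\{L_i=*\}$ is a union of such groups, so predictions given $*$ also agree. Only outcomes of the first kind contribute to the difference in (15), which becomes $\varepsilon\sum_aw_ae_a\ge0$.

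*Step 3: removing the balance condition.* For $v\in T$, let $\varphi(v)$ be the infimum of $\sum w_ae_a$ over finite families with $w_a\ge0$ and $\sum w_av_a=v$. Every $v$ has such a representation. Joining it to a fixed representation of $-v$ and using (16) shows that $\varphi(v)>-\infty$. So $\varphi$ is finite and sublinear.

By the Hahn–Banach theorem, there is $c_1\in T$ with $\langle c_1,v\rangle\le\varphi(v)$ on $T$. In particular, $e_a\ge\langle c_1,v_a\rangle$ for every test. Obtain $c_2,\dots,c_N$ in the same way, and put

$$\tilde S=S-\sum_i\langle c_i,p_i\rangle.$$

For every family $(y_z)_{z\in\mathfrak Z}$ in $\Delta^{N-1}$, the map $p\mapsto\big(\tilde S(p,y_z)(z)\big)_z$ is then a proper score. The same holds in the other arguments.

*Step 4: additivity.* A continuous proper score satisfies

$$0\le\langle p,s(p)-s(p')\rangle\le\langle p-p',s(p)-s(p')\rangle=o(|p-p'|)\quad\text{as }p'\to p.\tag{17}$$

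Apply this to two families $(y_z)$ that differ only at $z_0$, where they equal $y$ and $\bar y$. Subtracting shows that

$$b(p)=\tilde S(p,y)(z_0)-\tilde S(p,\bar y)(z_0)$$

satisfies $p(z_0)[b(p)-b(p')]=o(|p-p'|)$. Thus $b$ has zero derivative everywhere on $\Delta$, and is constant.

Increments of $\tilde S$ in one argument therefore do not depend on the others. It follows that $\tilde S=\sum_is_i(p_i)$ with continuous $s_i$. Each $s_i$ is proper by Step 3.

*Step 5: the linear terms vanish.* Take positive laws of $Z_{1:t}$ that depend smoothly on a scalar $\eta$, with true value $\eta=0$. By (17), the proper scores change the expected log-likelihood by $o(\eta)$. So (6) requires

$$\sum_{k,i}\big\langle c_i,\ E_0\,\partial_\eta p^i_{k,\eta}\big|_{\eta=0}\big\rangle=0.\tag{18}$$

The choice $t=1$ and $Z_1\sim p_\circ+\eta v$, for $v\in T$, gives $\sum_ic_i=0$.

Next take $t=2$. Let the coordinates of $Z_1$ be independent, and let a fixed $\pm1$-valued function $\chi$ of $Z_1^1$ have mean $\eta$. Given $Z_1$, let $Z_2\sim p_\circ+(\chi-\eta)v$, where $v\in T$ is small. The first step contributes nothing to (18), because all predictions coincide and $\sum_i c_i=0$. At the second step, sensor 1 predicts $p_\circ+(\chi-\eta)v$ and the others predict $p_\circ$. Hence $\langle c_1,v\rangle=0$, and $c_1=0$. Likewise every $c_i$ is zero. ∎

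### B. Proof of Theorem 3.3

For subspaces satisfying (8), let $O_i=\{f\in U_i:f>-1\}$ and

$$\Phi(f_1,\dots,f_N)=p_\circ\prod_i(1+f_i).$$

By (8), $\Phi$ maps $\prod_iO_i$ into $\Delta$. Each $O_i$ is bounded. The objective in (9) is strictly concave and tends to $-\infty$ at the boundary, so its maximiser is unique and continuous in $p$.

If $p=\Phi(f_1,\dots,f_N)$ and $h\in U_i$, then (8) gives

$$\sum_z\frac{p\,h}{1+f_i}=\sum_zp_\circ h\prod_{j\ne i}(1+f_j)=0.\tag{19}$$

Thus $f_i$ is the maximiser for this $p$.

Suppose that $(U_i)$ is a splitting. The rule (9) is normalised by (8). It is consistent because each $\log(1+f_i(\cdot))$ is proper by construction. By (19), $\Phi$ is injective, so its image is open by invariance of domain. The image equals $\{p:F(p,\dots,p)=p\}$, which is closed in $\Delta$. As $\Delta$ is connected, $F$ is unanimous.

Conversely, let $F$ have the three properties. Take $s_i$ from (7) and define

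$$1+f_i(p)=\exp\{s_i(p)-s_i(p_\circ)\}.$$

Unanimity at $p_\circ$ gives $F=p_\circ\prod_i(1+f_i(p_i))$. Set $p_j=p_\circ$ for $j\notin I$. Normalisation and induction on $|I|$ give $\sum_z\prod_{i\in I}f_i(p_i)(z)=0$. The spaces $U_i=\operatorname{span}f_i(\Delta)$ therefore satisfy (8), and in particular are mutually orthogonal subspaces of $T$.

By unanimity, the polynomial map $\Phi$ is onto $\Delta$. Hence $\sum_i\dim U_i\ge\dim T$, and $(U_i)$ is a splitting. Finally, (19) identifies $f_i(p)$ with the maximiser in (9). ∎

### C. Proof of Theorem 4.1

Let $P$ be the true law of $(Y,Z_k)$, and let $H^*$ be the supremum in (10). Regard $p^i_k$ as a fixed function of $Y^i$. If $F$ is consistent, (7) shows that $E_QS$ is the same for all $Q\in\mathcal Q$. If $F$ is also subnormalised, Gibbs' inequality gives

$$-E_PS=-E_QS\ge H_Q(Z_k|Y).$$

Hence $D_k(F)\ge\mathrm{Syn}_k$.

For attainment, we start from the convex dual of (10), which is also used to compute synergy [19]. The function

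$$G(Q)=-\sum_{y,z}Q(y,z)\log\frac{Q(y,z)}{\sum_{z'}Q(y,z')}$$

is concave and homogeneous of degree one on non-negative arrays. The constraints defining $\mathcal Q$ are affine, and the strictly positive array $P$ satisfies them. Lagrange multipliers therefore exist. That is, there is a function $\alpha(y,z)=\sum_i\alpha_i(y^i,z)$ with

$$G(Q)+\sum_{y,z}Q(y,z)\alpha(y,z)-E_P\alpha\le H^*\quad\text{for all }Q\ge0.$$

Taking $Q=0$ gives $-E_P\alpha\le H^*$. Scaling $Q$ gives $G(Q)+\sum Q\alpha\le0$. Now take $Q$ to be the probability law concentrated on one $y$ and proportional to $e^{\alpha(y,z)}$. This gives

$$\sum_z\prod_ie^{\alpha_i(y^i,z)}\le1\quad\text{for every }y.\tag{20}$$

Let $K_i$ be the convex hull of the finitely many positive vectors $e^{\alpha_i(y^i,\cdot)}$. Let $a_i(p)$ maximise $\langle p,\log a\rangle$ over $a\in K_i$. By strict concavity and compactness, $a_i$ is well defined and continuous, and $\log a_i$ is proper.

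So $F=\prod_ia_i(p_i)$ is consistent. It is subnormalised by (20) and multilinearity. Finally,

$$E_P\log F=\sum_iE_P\langle p^i_k,\log a_i(p^i_k)\rangle\ge\sum_iE_P\,\alpha_i(Y^i,Z_k)\ge-H^*.$$

Hence $D_k(F)\le\mathrm{Syn}_k$. ∎

### D. Proof of Theorem 5.1

*Step 1: properties of $F_*$.* Completing the square writes the sum in (12) as $(z-\bar\mu)^{\mathsf T}\Sigma_*^{-1}(z-\bar\mu)+c$ with $c\ge0$. So the mass is at most one. When all arguments agree, $\Sigma_*=\Sigma_1$, which gives unanimity.

Let unprimed quantities belong to the true model and primed ones to any other. The matrices $J_i'$ are deterministic, and $\mu_i'$ is a function of $Y^i$. Hence

$$E(Z_k-\mu'_i)(Z_k-\mu'_i)^{\mathsf T}\succeq\Sigma_i\succeq\Sigma_*.$$

It follows that

$$-2E\log F_*(p'_1,\dots,p'_N)(Z_k)\ge\log\det(2\pi\Sigma'_*)+\operatorname{tr}\big((\Sigma_*')^{-1}\Sigma_*\big)\ge\log\det(2\pi e\Sigma_*).\tag{21}$$

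By (11), both inequalities are equalities for the true model. This proves consistency and the stated value of $D_k(F_*)$.

*Step 2: the score of a consistent rule does not depend on the correlation between histories.* For $k=1$, the bound (13) is Gibbs' inequality, so let $k\ge2$. Transform each $Y^i$ affinely into a standard Gaussian vector $h_i$. Write $Z=Z_k$, with mean $m$ and covariance $V$, and put $A_i=\operatorname{Cov}(Z,h_i)$. Then

$$\mu_i=m+A_ih_i,\qquad\Sigma_i=V-A_iA_i^{\mathsf T}.$$

Substituting these into $S$ gives a polynomially bounded function $\phi(h_1,\dots,h_N,Z)$.

Keep the means, $V$ and the $A_i$ fixed, and let the cross-covariances $\Gamma=(Eh_ih_j^{\mathsf T})_{i<j}$ vary. Let $M(\Gamma)$ be the resulting covariance of $(h_1,\dots,h_N,Z)$. The set $\mathcal C=\{\Gamma:M(\Gamma)\succ0\}$ is open and convex, and contains the true value $\Gamma^0$. The Gaussian expectation of $\phi$ is a smooth function of the positive definite covariance matrix. Denote its value at $M(\Gamma)$ by $\Psi(\Gamma)$. We show that $\Psi$ is constant.

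Fix $\Gamma\in\mathcal C$. Adjoin a standard Gaussian vector $h'$ of the same size as $h_1$. Let it be uncorrelated with all other variables, except that $Eh'h_2^{\mathsf T}=C$. For small $C$, this defines a non-degenerate Gaussian law $P_0$. Let $P_\eta$ have the same moments, except that

$$\operatorname{Cov}(Z,h_1)=A_1\cos\eta,\qquad\operatorname{Cov}(Z,h')=A_1\sin\eta.$$

It is non-degenerate for small $\eta$.

By Lemma 2.1, $P_\eta$ is realised by an LGSS model as follows. During the first $2(k-1)$ steps, sensor 1 receives $(h_1,h')$, and each other sensor receives $h_i$ padded with independent noise. The next measurement is $Z$.

Only the last prediction of sensor 1 depends on $\eta$. It equals $\mathcal N(m+A_1h_\eta,\Sigma_1)$, where $h_\eta=h_1\cos\eta+h'\sin\eta$. By (6), the function

$$\eta\mapsto E_{P_0}\,\phi(h_\eta,h_2,\dots,h_N,Z)$$

has a local maximum at zero. Under $P_0$, the covariance of these arguments is $M(\Gamma)$ with $\Gamma_{12}$ replaced by $\Gamma_{12}+\eta C$, up to $O(\eta^2)$. So the derivative of $\Psi$ in the direction $C$ vanishes. This holds for every small $C$ and every pair of sensors, so $\Psi$ is constant on $\mathcal C$.

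*Step 3: the least favourable correlation.* For each $i$, there is a centred Gaussian pair $(h_i,\zeta)$ with $\operatorname{Cov}\zeta=V-\Sigma_*$ and $\operatorname{Cov}(\zeta,h_i)=A_i$. Indeed, the relevant Schur complement is $\Sigma_i-\Sigma_*\succeq0$. Join these pairs so that the $h_i$ are conditionally independent given $\zeta$. The resulting cross-covariances $\Gamma^*$ satisfy $M(\Gamma^*)\succeq\operatorname{diag}(0,\Sigma_*)$.

For $0<s<1$, the point $\Gamma^s=(1-s)\Gamma^*+s\Gamma^0$ lies in $\mathcal C$. Under it, $\operatorname{Cov}(Z|h_1,\dots,h_N)\succeq(1-s)\Sigma_*$. Gibbs' inequality gives

$$-\Psi(\Gamma^0)=-\Psi(\Gamma^s)\ge\tfrac12\log\det\big(2\pi e(1-s)\Sigma_*\big).$$

Letting $s\to0$ proves the inequality in (13).

The laws with cross-covariances $\Gamma^s$ belong to $\mathcal Q$. So the supremum in (10) is at least $\frac12\log\det(2\pi e\Sigma_*)$. It is no larger, because $-E_Q\log F_*$ equals this number for every $Q\in\mathcal Q$. ∎

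### E. Proof of Proposition 6.1

*Step 1: limiting objectives.* The state process is isotropic, so each sensor's Kalman prediction $m^i_k$ in its own frame does not depend on $\theta$. For both rules, the logarithm of the update is a quadratic polynomial in $(Z_k,m^1_k,m^2_k)$. Its coefficients are deterministic and converge uniformly in $\theta$.

The state and the filters are stable, so the empirical moments of this vector converge almost surely. Hence $t^{-1}\log\tilde l_t(\theta)$ converges almost surely, uniformly in $\theta$, to the continuous steady-state expectation $L_{\epsilon,r}(\theta)$. Limit points of the estimate maximise $L_{\epsilon,r}$.

For the unscaled rule, $L_{\epsilon,r}(60^\circ)-L_{\epsilon,r}(\theta)$ is the average of the two expected KLDs between true and hypothesised local predictions. It is positive for $\theta\ne60^\circ$, because sensor 1 predicts the mean $R_\theta m^1_k$ for $Z^2_k$, and $m^1_k\ne0$ almost surely in steady state. This proves the second claim.

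*Step 2: the limit $r\to0$.* Multiply the second coordinate of each measurement by $\sqrt r$. This changes the objective by a term independent of $\theta$. Each local filter consists of two scalar Kalman filters. Their steady-state gains are continuous at $r=0$, and their poles are bounded by $a<1$. The predictive covariances remain non-singular on the search interval. So $L_{\epsilon,r}\to L_{\epsilon,0}$ uniformly.

At $r=0$, the second coordinates are pure noise and can be ignored. Let $z=(z_1,z_2)$ be the first coordinates of the two sensors, $\bar z$ their previous values, and $\rho=\cos\theta$. Sensor 1 predicts

$$z_1\sim\mathcal N(a\bar z_1,\epsilon),\qquad z_2\mid z_1\sim\mathcal N(\rho z_1,1-\rho^2).$$

Sensor 2 does the same with the indices exchanged. Put

$$y_\pm=\frac{z_1\pm z_2}{\sqrt2},\qquad x=\frac{1+\rho}{1-\rho}=\cot^2\frac\theta2,\qquad b_+=\frac1x,\qquad b_-=x.$$

Then

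$$q\propto\prod_\pm\exp\Big\{-\frac{(y_\pm-a\bar y_\pm)^2+\epsilon b_\pm y_\pm^2}{4\epsilon}\Big\}.$$

So under $q$ the coordinates $y_\pm$ are independent Gaussians, with means $a\bar y_\pm/(1+\epsilon b_\pm)$ and variances $2\epsilon/(1+\epsilon b_\pm)$.

In the true model, $y_\pm$ is autoregressive with coefficient $a$, variance $\nu_\pm$ and innovation variance $\epsilon\nu_\pm$, where $\nu_+=3/2$ and $\nu_-=1/2$. Up to a term independent of $\theta$,

$$L_{\epsilon,0}=\sum_\pm\Big[\frac12\log(1+\epsilon b_\pm)-\frac{\epsilon\nu_\pm}4\,\frac{b_\pm+b_\pm^2}{1+\epsilon b_\pm}\Big].$$

*Step 3: the limit $\epsilon\to0$.* This expression, divided by $\epsilon$, converges uniformly to

$$\Lambda(x)=\frac18\Big(3x-x^2+\frac1x-\frac3{x^2}\Big),\qquad\Lambda'(x)=-\frac{x^3(2x-3)+x-6}{8x^3}.$$

The polynomial $x^3(2x-3)+x-6$ is negative on $(0,3/2]$ and increases to infinity on $[3/2,\infty)$. So $x_*$ is the unique maximiser of $\Lambda$, whereas the true angle has $x=3$. The two uniform limits place every maximiser of $L_{\epsilon,r}$ within $\delta$ of $\theta_*$, once $\epsilon$ and then $r$ are small enough. ∎
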